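# OPTIMAL BI-CRITERIA BOUNDS FOR ONLINE EUCLIDEAN $k$-CENTER CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online $k$-center clustering, $n$ points of $\mathbb R^d$ arrive one at a time, and a point can be opened as a center only when it arrives. Let $\gamma$ be the ratio of the largest to the smallest distance in the input. Yang, Xu, Xu and Zhang obtained competitive ratio $O(n/k)$ with $O(k\log\gamma\log\frac{\gamma n}{k})$ centers, and standard threshold methods give any fixed ratio above $2$. We show that the true threshold is $\sqrt2$ and determine the number of centers needed above it. For every $\rho>\sqrt2$ we give a deterministic fully-online $\rho$-competitive algorithm that opens at most $(k+1)\ln(\rho^2\gamma)/\varphi(\rho)$ centers, where $\varphi(\rho)=\ln\frac{\rho}{\sqrt2}+\frac1{\rho^2}-\frac12$. For $k\ge2$ and large $\gamma$, this is optimal up to an absolute constant, even among randomized algorithms that know $n$. In particular, ratio $\sqrt2+\epsilon$ takes $\Theta(k\epsilon^{-2}\log\gamma)$ centers for small $\epsilon$. For deterministic algorithms the leading constant is also optimal as $k\to\infty$ and $\epsilon\to0$. Every ratio below $\sqrt2$ requires $\Omega(n)$ centers.

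*Mathematics Subject Classification.* Primary: 68W27; Secondary: 90C27.

*Key words and phrases.* $k$-center, online clustering, bi-criteria competitive ratio, lower bound.

## 1. Introduction.

For a set $P\subseteq\mathbb R^d$ of $n$ points and an integer $k$, the $k$-center problem asks for the optimal radius
$$U^*=\min_{C\subseteq P,\ |C|\le k}\ \max_{p\in P}\ \min_{c\in C}\|p-c\|.$$
Gonzalez [8] and Hochbaum and Shmoys [10] gave offline 2-approximations. Following the work of Liberty et al. [15] on $k$-means, Yang et al. [19] studied the online problem, in which centers are opened irrevocably on arrival and more than $k$ may be used. In the semi-online version (SOKCC) the number $n$ is known, and in the fully-online version (FOKCC) it is not. Let $L^*$ be the smallest distance in $P$ and $\gamma$ the aspect ratio. They obtained expected radius $O(nU^*/k)$, with $O(k\log^2\frac{U^*}{L^*})$ expected centers for the SOKCC and $O(k\log\gamma\log\frac{\gamma n}k)$ for the FOKCC.

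Work on neighboring models implies a stronger benchmark. Charikar et al. [5] gave the doubling algorithm for incremental clustering, and McCutchen and Khuller [16] reached ratio $2+\epsilon$ in the streaming model. In our model, their method opens a point when its distance to the centers exceeds a threshold, and multiplies the threshold by $1+\epsilon/2$ after every $k+1$ openings. This gives ratio $2+\epsilon$ with $O(k\epsilon^{-1}\log 2\gamma)$ centers. We regard this bound as folklore, and it is the best earlier dimension-free guarantee that we know.

Lattanzi and Vassilvitskii [13] showed that the doubling algorithm makes an optimal number of center changes up to a constant; see [7] for later work on center changes. For $k$-means with irrevocable centers, Moshkovitz [17] and Bhattacharjee et al. [3, 4] studied how many centers are needed. Exponentially growing sequences, as in [4, 15, 17, 19], already show that this number must grow with $\gamma$. Kozma [12] treats irrevocable centers when the points are known and $k$ is not.

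The constant $\sqrt2$ is familiar from streaming algorithms for the diameter, farthest neighbors and coresets of a single enclosing ball, due to Agarwal and Sharathkumar [1]. Halldórsson et al. [9] achieve $\sqrt2+\epsilon$ for these problems by storing $O(\epsilon^{-2}\log\frac1\epsilon)$ points, and prove a lower bound of $\Omega(1/\epsilon)$ points for the first two.

**Our contributions and techniques.** For $\rho=\sqrt2+\epsilon$ with $\epsilon>0$, let
$$\varphi(\rho):=\ln\frac{\rho}{\sqrt2}+\frac1{\rho^2}-\frac12 .$$
Then $\varphi(\rho)\sim\epsilon^2/2$ as $\epsilon\to0$, and $\varphi(\rho)\sim\ln\rho$ as $\rho\to\infty$. We prove the following.

1. The FOKCC, and hence the SOKCC, has a deterministic $\rho$-competitive algorithm that opens at most $\frac{k+1}{\varphi(\rho)}\ln\frac{\rho^2U^*}{L^*}\le\frac{k+1}{\varphi(\rho)}\ln(\rho^2\gamma)$ centers (Theorems 3.2 and 3.3). For example, ratio $2$ takes at most $11(k+1)\ln 4\gamma$ centers.
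2. For all $k\ge2$, $\rho>\sqrt2$ and $\gamma\ge\max\{3\rho,\epsilon^{-2}\}$, the optimal number of centers in unrestricted dimension is $\Theta(k\ln\gamma/\varphi(\rho))$. The lower bound holds for randomized semi-online algorithms that are competitive only in expectation (Theorem 4.4).
3. For deterministic algorithms, large $k$ and small $\epsilon$, the optimal number is asymptotically $2k\epsilon^{-2}\ln\gamma$ (Theorem 4.5).
4. Ratio exactly $\sqrt2$ is achievable with $O(kd^2\log2\gamma)$ centers, and needs $\Omega(\sqrt d)$ centers for $k\geq 2$. Every smaller ratio needs $2^{\Omega(d)}$ centers (Theorems 3.5 and 4.6).

The algorithm maintains a lower bound on $U^*$ obtained from a weighted form of Rankin's simplex bound [18]. For a single ball, the fact that a far point raises the radius by a factor $1+\Omega(\epsilon^2)$ goes back to Bădoiu et al. [2] and underlies [1, 9].

The main difficulty in the lower bounds is that the optimal centers must be input points, and an algorithm that opens them has ratio 1. We therefore present these centers early, hidden among decoys. We use two known ideas: the Euclidean embedding of ultrametrics [14], and hiding a random index among nearly orthogonal vectors, as in [1].

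**Organizations.** Section 2 contains the definitions and a packing lemma. Section 3 gives the algorithms for the FOKCC. Section 4 proves the lower bounds for the SOKCC, and Section 5 concludes.

## 2. Preliminaries.

The following example shows where $\sqrt2$ comes from. Let $a_1,\dots,a_N,b_1,\dots,b_N$ be orthonormal, choose $s\in\{1,\dots,N\}$ uniformly at random, and put $h=a_s/\sqrt2$. Present the points
$$a_1/\sqrt2,\ \dots,\ a_N/\sqrt2,\qquad h+b_1,\ \dots,\ h+b_N. \tag{1}$$
All of them are within distance 1 of $h$, but $h$ is recognizable only after it has passed. Each point $h+b_i$ is at distance $\sqrt2$ from every other point except $h$.

**Notations.** An input is a finite sequence of distinct points, fixed before the algorithm makes its random choices.

- $[k]:=\{1,\dots,k\}$, $x_+:=\max\{x,0\}$, and $\|p-C\|:=\min_{c\in C}\|p-c\|$, with $\|p-\emptyset\|=\infty$;
- $P$ is the set of input points, and $U^*$ is its optimal radius;
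- $L^*:=\min_{p\ne p'\in P}\|p-p'\|$ and $\gamma:=\max_{p,p'\in P}\|p-p'\|/L^*$;
- $C$ is the set of opened centers, and $U:=\max_{p\in P}\|p-C\|$ at the end of the input.

If $n>k$, then $1\le U^*/L^*\le\gamma$.

**Definition 2.1.** ([19]) An online algorithm is *$\rho$-competitive* if $E[U]\le\rho U^*$ on every input. It is *bi-criteria $(\rho,\varrho)$-competitive* if also $E[|C|]\le\varrho k$.

**Definition 2.2.** Let $M(k,\rho,\Gamma)$ be the infimum of the numbers $m$ for which some randomized semi-online algorithm has $E[U]\le\rho U^*$ and $E[|C|]\le m$ on all inputs with $\gamma\le\Gamma$, of any length and dimension. Define $M_{\rm det}(k,\rho,\Gamma)$ in the same way for deterministic algorithms.

The algorithms in Definition 2.2 may know $k,n,d,\rho$ and $\Gamma$. They do not know $U^*$; with that knowledge, the fixed threshold $2U^*$ would give ratio 2 with $k$ centers.

For $\rho>\sqrt2$ put $\theta:=1-2/\rho^2\in(0,1)$. Direct integration gives, for every $\lambda>0$,
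$$\varphi(\rho)=\int_{\lambda/\rho}^{\lambda/\sqrt2}\Big(1-\frac{2x^2}{\lambda^2}\Big)\frac{dx}{x}=\frac{-\ln(1-\theta)-\theta}{2}. \tag{2}$$
In particular, $\theta^2/4\le\varphi(\rho)\le\theta\ln(\rho/\sqrt2)$.

**Lemma 2.3.** *Let $X\subseteq\mathbb R^d$ be finite, with labels $\lambda_x>0$ such that $\|x-y\|\ge\max\{\lambda_x,\lambda_y\}$ for all distinct $x,y\in X$. If $k$ balls of radius $r$ cover $X$, then*
$$\sum_{x\in X}\Big(1-\frac{2r^2}{\lambda_x^2}\Big)_+\le k .$$

**Proof.** Discard the points whose term is zero. It suffices to show that the remaining points of one ball contribute at most 1. Let this ball have center $o$ and contain $m\ge1$ such points, and let $\Lambda$ be the average of their values $\lambda_x^2$. Summing over unordered pairs of these points,
$$\binom m2\Lambda\le\sum_{\{x,y\}}\|x-y\|^2=m\sum_x\|x-o\|^2-\Big\|\sum_x(x-o)\Big\|^2\le m^2r^2 .$$
By convexity, $\sum_x2r^2/\lambda_x^2\ge2r^2m/\Lambda\ge m-1$. So the contribution is at most 1. $\square$

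## 3. An adaptive deterministic algorithm for the FOKCC.

Each center $c$ keeps as its label $\lambda_c$ the threshold under which it was opened. For the current set $C$, define
$$F(x):=\sum_{c\in C}\Big(1-\frac{2x^2}{\lambda_c^2}\Big)_+,\qquad x\ge0 .$$
This function is continuous, starts at $F(0)=|C|$, and decreases strictly until it reaches 0. Hence $F(x)=k$ has a unique solution when $|C|>k$. The algorithm uses $\rho$ times this solution as its threshold.

**Algorithm 1** An adaptive deterministic algorithm for the FOKCC

**Input:** an integer $k\ge1$ and a ratio $\rho>\sqrt2$

**Output:** center set $C$

1. Open the first $k_0:=\lfloor k/\theta\rfloor+1$ points, stopping if the input ends. Let $\lambda_0$ be their smallest pairwise distance, and give each of them the label $\lambda_0$.
2. Let $r$ solve $F(r)=k$.
3. **For** each further point $v$:
   - **if** $\|v-C\|\le\rho r$, assign $v$ to its nearest center;
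   - **else** open $v$ with label $\lambda_v:=\rho r$, and then reset $r$ to the solution of $F(r)=k$.
4. **Return** $C$.

The function $F$ is piecewise linear in $x^2$, and the next proposition shows that its breakpoints are created in sorted order. So each point takes $O(d|C|)$ arithmetic operations.

Suppose that $n\ge k_0$. Put $r_0:=\lambda_0/\rho$, let $r_1,\dots,r_m$ be the successive values of $r$, and let $F_i$ be the function from which $r_i$ is computed.

**Proposition 3.1.** *We have $k<F_i(r_{i-1})\le k+1$ for all $i\in[m]$, and*
$$L^*/\rho\le r_0<r_1<\dots<r_m\le U^* .$$

**Proof.** First, $F_1(r_0)=k_0\theta\in(k,k+\theta]$. For $i\ge2$, the function $F_i$ is $F_{i-1}$ plus one term with label $\rho r_{i-1}$, so $F_i(r_{i-1})=k+\theta$. Since $F_i(r_i)=k$, we get $r_i>r_{i-1}$.

Thus the labels are nondecreasing in time. The distance from a center to each earlier center is at least its own label. So Lemma 2.3 applies to $C$ and gives $F_m(U^*)\le k$, that is, $r_m\le U^*$. Finally, $\lambda_0\ge L^*$. $\square$

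**Theorem 3.2.** *If $n>k$, the center set produced by Algorithm 1 satisfies*
$$|C|\le\frac{k+1}{\varphi(\rho)}\ln\frac{\rho^2U^*}{L^*}\le\frac{k+1}{\varphi(\rho)}\ln(\rho^2\gamma).$$
*The bound in terms of $\gamma$ also holds for $n\le k$.*

**Proof.** If $n<k_0$, then $|C|\le k/\theta\le k\ln(\rho^2)/\varphi(\rho)$, which suffices. Otherwise define
$$\Psi(x):=\sum_{c\in C:\ \lambda_c/\rho<x}\Big(1-\frac{2x^2}{\lambda_c^2}\Big)_+ .$$
For $r_{i-1}<x\le r_i$, the centers in this sum are exactly those occurring in $F_i$. Hence $\Psi(x)=F_i(x)\le F_i(r_{i-1})\le k+1$. For $x>r_m$ we have $\Psi(x)=F_m(x)\le k$.

All labels lie in $[L^*,\rho U^*]$, so $\Psi$ vanishes outside $[L^*/\rho,\rho U^*]$. By (2), each center contributes exactly $\varphi(\rho)$ to the integral of $\Psi(x)/x$. Therefore
$$|C|\,\varphi(\rho)=\int_0^\infty\Psi(x)\frac{dx}x\le(k+1)\ln\frac{\rho^2U^*}{L^*}.\qquad\square$$

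**Theorem 3.3.** *Algorithm 1 assigns every point, on its arrival, to a center within distance $\rho U^*$. In particular, $U\le\rho U^*$.*

**Proof.** A point is either opened or assigned within distance $\rho r_i$ for some $i$. By Proposition 3.1, $r_i\le U^*$. $\square$

The ratio $\sqrt2$ itself can be reached if the number of centers may depend polynomially on $d$. We use a degree-two case of the linear programming bound for spherical codes [6].

**Lemma 3.4.** *Let $\alpha:=\frac1{2(d+1)}$. A ball of radius $r>0$ in $\mathbb R^d$ contains at most $4(d+1)$ points whose pairwise squared distances are at least $2(1-\alpha)r^2$.*

**Proof.** Assume that the ball is the unit ball and contains $m$ such points. The map $x\mapsto(x,\sqrt{1-\|x\|^2})$ does not decrease distances. It gives unit vectors in $\mathbb R^{d+1}$ whose inner products satisfy $-1\le t_{ij}\le\alpha$ for $i\ne j$. Their Gram matrix is positive semidefinite, with trace $m$ and rank at most $d+1$. So $\sum_{i,j}t_{ij}\ge0$ and $\sum_{i,j}t_{ij}^2\ge m^2/(d+1)$. Hence
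$$2m\ge\sum_{i,j}(t_{ij}+1)(t_{ij}-\alpha)\ge\frac{m^2}{d+1}-\alpha m^2=\frac{m^2}{2(d+1)}.\qquad\square$$

**Theorem 3.5.** *The FOKCC has a deterministic $\sqrt2$-competitive algorithm that opens $O(kd^2\log2\gamma)$ centers.*

**Proof.** Work in phases of $K:=4k(d+1)+1$ openings. The first phase opens the first $K$ points and sets $\lambda$ to their smallest distance. After each completed phase, including the first, multiply $\lambda$ by $(1-\alpha)^{-1/2}$. In later phases, open $v$ exactly when $\|v-C\|>\lambda$.

The $K$ centers of a completed phase have pairwise distances at least $\lambda$, and more than $4(d+1)$ of them lie in one optimal ball. Lemma 3.4 gives $\lambda^2<2(1-\alpha)(U^*)^2$. So the new threshold is below $\sqrt2U^*$, which proves the ratio. Since $\lambda$ starts at $L^*$ or more, at most $(2/\alpha)\ln(\sqrt2\gamma)$ phases are completed. $\square$

## 4. Lower bounds for the SOKCC.

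The bounds of this section also apply to the FOKCC. They concern the final radius $U$, so they hold even if points may be reassigned to later centers. We first describe a family of inputs.

**Notations.** Fix $\delta>0$ and integers $J,w\ge1$, $N\ge2$ and $f\in\{0,N\}$, with $J\delta\le1/8$. All vectors named $a_i$, $b_i$, $u_j$ and $e_y$ below are orthonormal.

- For $0\le j\le J$, let $\tau_j:=1+j\delta\le 9/8$ and $v_j:=\sqrt\delta\,(u_1+\dots+u_j)$.
- A vector of *level* $j$ has the form $y=v_j+\sqrt{\tau_j}\,e_y$, with its own unit vector $e_y$. There are $w$ such vectors called *tests* on each level $1,\dots,J$, and $f$ more called *fillers* on each level $0,\dots,J-1$.
- An *anchor* is a vector $z=v+\mu\sum_{y\in S}e_y$. Here $v$ is some $v_j$ or some $(v_{j-1}+v_j)/2$, $S$ is a set of tests, and $\mu\in[0,1/8]$ is a multiple of $\delta/2$ with $\mu|S|\le1$.
- $Z$ is a nonempty set of anchors, specified in each application.

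If $y\ne y'$ have levels $i\le j$, then
$$\|y-y'\|^2=(j-i)\delta+\tau_i+\tau_j=2\tau_j . \tag{3}$$
Similarly, if $y$ has level $i$, then
$$\|y\|^2=2\tau_i-1\qquad\text{and}\qquad\|y-v_j\|^2=\tau_j\quad\text{for } j\ge i. \tag{4}$$
For every anchor $z$ and every test or filler $y$,
$$\|z\|^2\le J\delta+\mu^2|S|\le\tfrac14\qquad\text{and}\qquad\|y-z\|^2\ge(1-\tfrac18)^2>\tfrac34 . \tag{5}$$
The last inequality uses only the coordinate $e_y$.

A *block* with *secret* $(s,t)\in[N]^2$ is the following sequence, where $h:=a_s/\sqrt2$ and $o:=h+\frac{\sqrt3}2b_t$.

- Part I consists of the points $a_i/\sqrt2$ for $i\in[N]$. We call $h$ the *hub*.
- Part II consists of the *copies* $h+\frac{\sqrt3}2b_i+Z$ for $i=1,\dots,N$.
- Part III consists of the points $o+y$ in this order: the fillers of level 0, the tests of level 1, the fillers of level 1, and so on, ending with the tests of level $J$. We also call these points tests and fillers.

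The hub and the points of the copy $o+Z$ are the *secret points*. Part I does not depend on $(s,t)$, and Part II does not depend on $t$.

Given $G\ge1$ and $\kappa>1$, let $\sigma$ be the concatenation of $G$ blocks in mutually orthogonal subspaces. Block $g$ has its own secret $(s_g,t_g)$ and is scaled by $R_g:=\kappa^{g-1}$. Let $n$ be the length of $\sigma$.

For $g\in[G]$ and $j\in[J]$, cut $\sigma$ after the tests of level $j$ in block $g$. Pad this prefix to length $n$ with vectors of norm $1/\sqrt2$ that are orthogonal to each other and to all blocks. Call the result $\sigma(g,j)$, so that $\sigma(G,J)=\sigma$. All these inputs have the same length and lie in a common space, whatever the secrets are. With the same random bits, an algorithm therefore acts identically on the common prefix of $\sigma$ and $\sigma(g,j)$.

**Proposition 4.1.** *The input $\sigma(g,j)$ has the following properties.*

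*(a) A test or filler of level $i$ in block $g$ is at distance at least $R_g\sqrt{2\tau_i}$ from every other input point, except possibly the secret points of block $g$.*

*(b) The ball of radius $R_g$ around the hub of block $g$ contains Parts I and II of that block, the padding, and every block $g'$ with $R_{g'}\le R_g/3$.*

*(c) We have $\gamma\le8\kappa^{G-1}/\delta$. If $G=|Z|=1$, then $\gamma\le5$.*

**Proof.** (a) Rescale so that $R_g=1$, and let $p=o+y$ have level $i$. By (4), $\|p\|^2=\frac12+\frac34+2\tau_i-1>2\tau_i$. This handles the other blocks and the padding, which are orthogonal to $p$. The squared distance from $p$ to a point of Part I other than $h$ is $1+\frac34+2\tau_i-1>2\tau_i$. By (5), the squared distance to a point of a non-secret copy is $\frac32+\|y-z\|^2>\frac94\ge2\tau_i$. Part III is handled by (3).

(b) In an unscaled block, Part I is within distance 1 of $h$, and so is Part II by (5). Also, all points of an unscaled block have norm between $1/\sqrt2$ and $2$. So the padding and the blocks $g'$ in question have norms at most $R_g/\sqrt2$. They are orthogonal to the hub, whose norm is $R_g/\sqrt2$.

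(c) The diameter is at most $4R_G$. The $u$-coordinates of an anchor are multiples of $\sqrt\delta/2$, and its $e$-coordinates are multiples of $\delta/2$. So two points of the same copy are at distance at least $\delta/2$.

Every other pair is at distance at least $\sqrt3/2$. For two points not in a common block, this follows from orthogonality. Two points of Part I are at distance at least 1. A $b$-coordinate separates different copies from each other, and Part I from Parts II and III. The remaining pairs are handled by (3) and (5). $\square$

**Lemma 4.2.** *Let $S$ be a set of tests of level $j\ge1$.*

*(i) If $|S|\le1/\delta$, the anchor $z=\frac{v_{j-1}+v_j}2+\frac\delta2\sum_{y\in S}e_y$ is within squared distance $\tau_j-\delta/2$ of every $y\in S$ and of every vector of level less than $j$.*

*(ii) If $1\le i\le j$ and $|S|\le1/(i\delta)$, the anchor $z=v_j+i\delta\sum_{y\in S}e_y$ is within squared distance $\tau_{j-i}$ of every $y\in S$.*

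**Proof.** (i) For $y$ of level less than $j$, equation (4) gives
$$\|y-z\|^2=\tau_{j-1}+\frac\delta4+\frac{\delta^2|S|}4\le\tau_j-\frac\delta2 .$$
For $y\in S$,
$$\|y-z\|^2=\frac\delta4+\tau_j-\delta\sqrt{\tau_j}+\frac{\delta^2|S|}4\le\tau_j-\frac\delta2 .$$

(ii) For $y\in S$, we have $\|y-z\|^2=\tau_j-2i\delta\sqrt{\tau_j}+(i\delta)^2|S|\le\tau_j-i\delta$. $\square$

A randomized algorithm could try to compensate for a missed test by having a very small radius in other runs. The fillers prevent this.

**Lemma 4.3.** *Let $k\ge2$, $\delta\le1/16$, $\kappa=3$, $w=(k-1)\lfloor1/\delta\rfloor$, $T=GJw$ and $f=N=\lceil100T/\delta\rceil$. Split the tests of each level into $k-1$ sets of size $\lfloor1/\delta\rfloor$, and let $Z$ consist of their anchors from Lemma 4.2(i). Suppose that an algorithm has $E[U]\le(\sqrt2+\delta/10)U^*$ on every $\sigma(g,j)$, for all secrets. Then $E[|C|]\ge T/4$ on $\sigma$ for some choice of the secrets.*

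**Proof.** We may assume that $E[|C|]\le T$ on $\sigma$ for all secrets. Choose all $s_g$ and $t_g$ independently and uniformly. Probabilities below refer to both the secrets and the algorithm.

Fix $g$ and $j$, and put $\bar\tau:=\tau_j-\delta/2\in[1,9/8]$. Take as centers the hub of block $g$ and the $k-1$ secret points $R_g(o+z)$ given by the anchors of level $j$. By Proposition 4.1(b) and Lemma 4.2(i), the input $\sigma(g,j)$ has
$$U^*\le R_g\sqrt{\bar\tau}. \tag{6}$$

Call a run *exceptional* if, in block $g$, it opens the hub, or a point of the secret copy, or all $N$ fillers of level $j-1$. Let $X_1,X_2,X_3$ be the numbers of points opened in Part I, in Part II, and among these fillers. The decisions on Part I are independent of $s_g$, and those on Part II are independent of $t_g$. So the first two events have probabilities at most $E[X_1]/N$ and $E[X_2]/N$. By Markov's inequality, the third has probability at most $E[X_3]/N$. Thus a run is exceptional with probability at most $T/N\le\delta/100$.

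Put $x:=\delta/(2\bar\tau)\in[4\delta/9,\delta/2]$. In a non-exceptional run on $\sigma(g,j)$, some filler of level $j-1$ is unopened. Proposition 4.1(a) then gives
$$U\ge R_g\sqrt{2\tau_{j-1}}=R_g\sqrt{2\bar\tau}\,\sqrt{1-x}.$$
If in addition a test of level $j$ in block $g$ is unopened, it gives $U\ge R_g\sqrt{2\bar\tau}\,\sqrt{1+x}$.

Let $q$ be the probability that all these tests are opened. Since $\sqrt{1+x}\le2$, the competitive guarantee and (6) imply
$$1+\frac{\delta}{10\sqrt2}\ \ge\ \frac{E[U]}{R_g\sqrt{2\bar\tau}}\ \ge\ q\sqrt{1-x}+(1-q)\sqrt{1+x}-\frac\delta{50}.$$
Suppose that $q\le1/4$. Using $\sqrt{1\pm x}\ge1\pm x/2-x^2/2$, the right side is at least
$$1+\frac x4-\frac{x^2}2-\frac\delta{50}\ \ge\ 1+\delta\Big(\frac19-\frac1{128}-\frac1{50}\Big)\ >\ 1+0.08\,\delta .$$
This is a contradiction, because $1/(10\sqrt2)<0.08$. Hence $q>1/4$.

The tests in question belong to the common prefix of $\sigma$ and $\sigma(g,j)$. Summing over $g$ and $j$ gives $E[|C|]\ge GJw/4$ on $\sigma$, on average over the secrets. $\square$

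**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for all $k\ge2$, $\rho=\sqrt2+\epsilon>\sqrt2$ and $\Gamma\ge\max\{3\rho,\epsilon^{-2}\}$,*
$$c\,\frac{k\ln\Gamma}{\varphi(\rho)}\le M(k,\rho,\Gamma)\le M_{\rm det}(k,\rho,\Gamma)\le\frac{3(k+1)\ln\Gamma}{\varphi(\rho)} .$$

**Proof.** The upper bound follows from Theorems 3.2 and 3.3, since $\rho\le\Gamma$. For the lower bound we distinguish two cases.

*Case 1: $\epsilon\le1/160$.* Apply Lemma 4.3 with
$$\delta=10\epsilon,\qquad J=\Big\lfloor\frac1{8\delta}\Big\rfloor,\qquad G=1+\lfloor\log_3(\epsilon\Gamma)\rfloor .$$
All the inputs have $\gamma\le\Gamma$ by Proposition 4.1(c). Since $\epsilon\Gamma\ge\sqrt\Gamma$,
$$M(k,\rho,\Gamma)\ge\frac14\cdot\frac{\log_3\Gamma}2\cdot\frac1{16\delta}\cdot\frac{k-1}{2\delta}=\Omega\Big(\frac{k\ln\Gamma}{\epsilon^2}\Big).$$
In this range $\theta\ge\epsilon$, so $\varphi(\rho)\ge\epsilon^2/4$ and the claim follows.

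*Case 2: $\epsilon>1/160$.* We use the standard exponential sequence. Let
$$G=\lfloor\log_{2\rho}(\Gamma/\sqrt2)\rfloor\ge\max\Big\{1,\frac{\ln\Gamma}{4\ln2\rho}\Big\}.$$
Present the origin and then $G$ groups of $k-1$ vectors. All these vectors are mutually orthogonal, and those of group $g$ have norm $(2\rho)^g$.

Cut the sequence after group $g$ and pad it to full length with new orthogonal unit vectors. This input has $\gamma\le\Gamma$. Taking the origin and group $g$ as centers shows that $U^*\le(2\rho)^{g-1}$. If a point of group $g$ is unopened, then $U\ge(2\rho)^g$. So the whole group is opened with probability at least $1/2$.

It follows that $M(k,\rho,\Gamma)\ge(k-1)G/2$. Finally, $\varphi(\rho)/\ln2\rho$ is continuous and positive on $[\sqrt2+\frac1{160},\infty)$ and tends to 1. So it is bounded below by a positive constant. $\square$

By Theorem 3.2, the coefficient of $\ln\Gamma$ achieved by Algorithm 1 is $(k+1)/\varphi(\rho)$. This is $(2+o(1))k/\epsilon^2$ as $k\to\infty$ and $\epsilon\to0$. No deterministic algorithm improves the constant 2.

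**Theorem 4.5.** *For every $\xi>0$ there are $k_1$ and $\epsilon_1>0$ such that, for all $k\ge k_1$ and $0<\epsilon\le\epsilon_1$,*
$$\liminf_{\Gamma\to\infty}\frac{M_{\rm det}(k,\sqrt2+\epsilon,\Gamma)}{\ln\Gamma}\ge\frac{(2-\xi)k}{\epsilon^2}.$$

**Proof.** Fix $\eta\in(0,1/8]$ and an integer $B\ge1$. Put $W:=B+2+2\lceil\ln9/\ln(1+\eta)\rceil$, and let $k>W$. With $\rho=\sqrt2+\epsilon$ and $\beta:=\rho^2/2-1$, choose $f=0$ and
$$\delta=\frac{(1+\eta)\beta}B,\quad J=\Big\lfloor\frac\eta\delta\Big\rfloor,\quad\kappa=\sqrt{1+\eta},\quad w=\Big\lfloor\frac{2(1-B\delta)(k-W)}{\delta B(B+1)}\Big\rfloor .$$
If $\epsilon$ is small in terms of $\eta$ and $B$, then $J>B$ and $w\ge1$. For large $\Gamma$, let $G$ be the largest integer with $8\kappa^{G-1}/\delta\le\Gamma$, and let $N:=G(J-B+1)w$.

For each $j\in\{B,\dots,J\}$ and $i\in[B]$, split the tests of level $j-B+i$ into as few sets of size at most $1/(i\delta)$ as possible. We have $\lfloor1/(i\delta)\rfloor\ge(1-B\delta)/(i\delta)$. So the number of sets for a given $j$ is at most
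$$\sum_{i=1}^B\Big(1+\frac{wi\delta}{1-B\delta}\Big)\le B+k-W .$$
Lemma 4.2(ii) gives each of these sets an anchor within squared distance $\tau_{j-B}$ of all its members. Let $Z$ consist of these anchors, for all $j$, together with $v_0,\dots,v_J$.

We claim that $\sigma(g,j)$ has $U^*\le R_g\sqrt{\tau_{j-B}}$ whenever $j\ge B$. Use the following input points as centers.

- The hub of block $g$ covers everything listed in Proposition 4.1(b).
- The point $R_g(o+v_{j-B})$ covers the levels up to $j-B$ of block $g$, by (4).
- At most $B+k-W$ secret points cover the levels $j-B+1,\dots,j$ of block $g$.
- At most $\ln9/\ln(1+\eta)$ blocks $g'$ satisfy $R_g/3<R_{g'}<R_g$. Each is covered by its hub and its secret point for $v_J$, within radius $R_{g'}\sqrt{\tau_J}\le R_g$.

These are at most $k$ centers, which proves the claim. Since $\tau_{j-B}<1+\eta$, we also have
$$\frac{2\tau_j}{\tau_{j-B}}=2+\frac{2B\delta}{\tau_{j-B}}>2+2\beta=\rho^2 . \tag{7}$$

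Suppose that a deterministic algorithm has ratio $\rho$ and opens fewer than $N$ centers on all inputs with $\gamma\le\Gamma$. Choose $s_1,t_1,s_2,t_2,\dots$ in turn so that no secret point is opened. This is possible because each index has $N$ choices and affects the input only after the corresponding part has passed. By Proposition 4.1(a), the claim and (7), the algorithm must open every test of levels $B,\dots,J$ in every block. There are $N$ such tests, a contradiction. Hence $M_{\rm det}(k,\rho,\Gamma)\ge N$.

As $\Gamma\to\infty$, we have $G/\ln\Gamma\to2/\ln(1+\eta)\ge2/\eta$. So the limit inferior is at least $2(J-B+1)w/\eta$. As $\epsilon\to0$, we have $\beta\sim\sqrt2\,\epsilon$, and this quantity equals
$$(1-o(1))\,\frac{4(k-W)}{\delta^2B(B+1)}=(1-o(1))\,\frac{B}{(B+1)(1+\eta)^2}\cdot\frac{2(k-W)}{\epsilon^2},$$
uniformly in $k>W$. It remains to choose $B$ large and $\eta$ small, and then $k_1$ large and $\epsilon_1$ small. $\square$

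Finally, no dimension-free bound is possible for $\rho\le\sqrt2$.

**Theorem 4.6.** *Consider randomized algorithms for the SOKCC.*

*(a) Fix $1\le\rho<\sqrt2$ and $k\ge1$. For every large even $n$, each $\rho$-competitive algorithm has $E[|C|]=\Omega(n)$ on some input of length $n$ with $\gamma\le2$ and $d=O(\log n)$. The constants depend only on $\rho$.*

*(b) Let $k\ge2$. For every integer $m\ge16$, each $\sqrt2$-competitive algorithm has $E[|C|]\ge m/4$ on some input with $\gamma\le5$ and $n,d=O(m^2)$.*

**Proof.** (a) Fix $\xi>0$ with $\rho(1+\xi)<\sqrt2$, and let $N=n/2$. The Johnson–Lindenstrauss lemma [11] states that any $Q$ points of a Euclidean space can be mapped into dimension $O(\xi^{-2}\log Q)$ so that each distance is multiplied by a factor in $[1,1+\xi]$. Apply it to the $N+N^2$ points that occur in (1) over all $s$. Present the image of (1) for a uniformly random $s$.

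This input has $\gamma\le\sqrt2(1+\xi)\le2$ and $U^*\le1+\xi$. We have $U\ge\sqrt2$ unless the algorithm opens the image of $h$ or all of the last $N$ points. As in Lemma 4.3, this has probability at most $E[|C|]/N$. Therefore
$$\rho(1+\xi)\ge\sqrt2\,\big(1-E[|C|]/N\big),$$
and $E[|C|]=\Omega(n)$ for some $s$.

(b) The optimal radius does not increase with $k$, so the algorithm is also $\sqrt2$-competitive against the optimum with two centers. Apply Lemma 4.3 with $k=2$, $G=J=1$ and $\delta=1/m$. Then $T=m$, $N=100m^2$ and $|Z|=1$. So $n,d=O(m^2)$, and $\gamma\le5$ by Proposition 4.1(c). $\square$

## 5. Concluding remarks.

For both the SOKCC and the FOKCC, $\sqrt2$ is the smallest competitive ratio achievable with a number of centers polynomial in $k$, $d$ and $\log\gamma$. For each $\rho>\sqrt2$, $k\ge2$ and large $\gamma$, the optimal dimension-free bi-criteria guarantee is $\big(\rho,\Theta(\ln\gamma/\varphi(\rho))\big)$. Randomization and knowledge of $n$ save at most a constant factor in the number of centers.

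Two questions remain open. The first is the exact dependence on $d$ at ratio $\sqrt2$, which we place between $\sqrt d$ and $d^2$. The second is whether randomization can improve the leading constant of Theorem 4.5.
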